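# A Decomposition of Shape-Constrained Regression, and a Near-Linear Time Approximation of Bivariate Convex Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feelders showed that an isotonic regression problem splits along the components of the graph of violated order constraints. We determine how far this phenomenon extends. For a finite system of linear inequalities, the members violated by the data determine the least squares fit, for all data and weights, if and only if the system is closed under elimination of variables. Every polyhedron has such a description, and the fit then decomposes over a violation hypergraph. The same property turns regression into a covering problem on the violations. For convex regression on $n$ points in the plane, this yields a convex fit with squared error at most $1+\varepsilon$ times the minimum, in $\varepsilon^{-1}n\log^{O(1)}(n/\varepsilon)$ expected operations on real numbers. In every fixed dimension $d$ the time is subquadratic, even for $\varepsilon=n^{-4/(d+4)}$.

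## 1 Introduction

Fitting a function of prescribed shape is difficult because repairing one constraint may break another. Feelders [9] found that this effect is limited for monotonicity: each component of the graph of violating pairs can be fitted separately. We ask which other constraints have this property, and what it is worth computationally.

We answer the first question for all finite systems of linear inequalities (Theorem 1). We then give an approximation algorithm that uses only violated inequalities. Its number of steps has a bound independent of the data, the weights and the coefficients (Theorem 2).

Our main application is convex regression, whose standard formulation has $n(n-1)$ constraints. We approximate its optimum within a factor $1+\varepsilon$ in near-linear time for one or two predictors, and in subquadratic time for any fixed number of predictors, when $\varepsilon$ is fixed (Theorem 3). To our knowledge these are the first such bounds.

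## 2 The constrained regression

Let $X$ be a set of $n$ points, with data $g:X\to\mathbb R$ and positive weights $w$. A *system* $\Sigma$ is a finite set of inequalities $c\cdot f\le\beta$, with $c\ne0$, whose solution set $K\subseteq\mathbb R^X$ is nonempty. For fixed $1\le p<\infty$, a *regression* of $g$ on $K$ is a minimizer over $K$ of

$$E_p(f)=\sum_{x\in X}w(x)\,|f(x)-g(x)|^p .$$

The minimum is denoted by OPT. For $p=2$ the minimizer is unique and is denoted by $g^*$.

The *support* of an inequality is $\{x:c(x)\neq0\}$. A *violation* is a member of $\Sigma$ that $g$ does not satisfy. The supports of the violations are the edges of the *violation hypergraph* on $X$. We write $K_g\supseteq K$ for the solution set of the violations alone.

For $S\subseteq X$, let $\Sigma_S$ consist of the members supported in $S$, and let $K|_S$ be the set of restrictions to $S$ of functions in $K$. We call $\Sigma$ *hereditary* if, for every $S$, the solution set of $\Sigma_S$ in $\mathbb R^S$ is $K|_S$. In that case each $\Sigma_S$ is hereditary too.

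Every nonempty polyhedron has a hereditary system: describe each $K|_S$ by Fourier–Motzkin elimination and take the union. For a partial order, the inequalities $f(x)\le f(y)$ for all $x\prec y$ form a hereditary system, since an isotonic function on a subset extends to $X$.

In *convex regression*, $X\subset\mathbb R^d$ and $K$ consists of the restrictions of convex functions. The problem goes back to Hildreth [14]. It is usually written with a subgradient $\xi_x$ at each point and the constraints

$$f(y)\ge f(x)+\xi_x\cdot(y-x)\qquad(x,y\in X),\tag{1}$$

see [15, 21]. Algorithms for this program and its penalized versions include splitting methods [18, 22] and active set methods [6]. For $d\ge2$, all worst-case bounds known to us are at least quadratic in $n$. For $d=1$ the constraints can be made banded, and interior point methods take $n^{3/2}$ time up to logarithmic factors.

Several of our ideas have precedents. Covering the violations is a known way to compute the Hamming distance to monotonicity [10] and to repair metrics [8], and Stout [23] uses violation graphs for $L_p$ isotonic regression. Lemma 1 is a relative of Rockafellar's theorem on boxes that meet a subspace [20]. Algorithm 1 combines steps on single constraints [14], shrinkage towards an anchor [13], and the bounded relative steps and sweeps of packing and covering algorithms [2, 11, 12]. Envelopes of function values, which we use in Section 5, also parametrize log-concave density estimates in [7].

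Running times count operations on real numbers, including powers. For $p=2$, square roots are the only fractional powers needed.

## 3 Decomposition

A *box* is a product $B=\prod_{x\in X}B(x)$ of nonempty compact intervals. It *meets* an inequality if one of its points satisfies that inequality.

**Lemma 1.** *If $\Sigma$ is hereditary, then a box that meets every member of $\Sigma$ contains a point of $K$.*

Proof: We use induction on $n$, the case $n=0$ being trivial. Let $B$ meet every member, and fix $x\in X$. By induction, the restriction of $B$ to $X\setminus\{x\}$ contains a solution of $\Sigma_{X\setminus\{x\}}$. Extend it to some $f\in K$.

For $e\in\Sigma$, let $I_e$ be the set of values $h(x)$ over all functions $h$ that satisfy $e$ and have $h(y)\in B(y)$ for $y\ne x$. This is an interval that contains $f(x)$ and intersects $B(x)$. It therefore contains the point $t$ of $B(x)$ nearest to $f(x)$.

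Since $t$ does not depend on $e$, we can replace $B(x)$ by $\{t\}$, and the box still meets every member. Doing this for each $x$ in turn leaves a single point, which satisfies all of $\Sigma$. □

**Theorem 1.** *For a system $\Sigma$ the following are equivalent.*

(a) *$\Sigma$ is hereditary.*

(b) *Every box that meets each member of $\Sigma$ contains a point of $K$.*

(c) *For all $g$ and $w$, the least squares regressions of $g$ on $K$ and on $K_g$ coincide.*

*If these conditions hold, then $g$ has the same regressions on $K$ and on $K_g$ for every $p$.*

Proof: Lemma 1 shows that (a) implies (b).

Assume (b), and let $f$ minimize $E_p$ over $K_g$. Consider the smallest box containing $f$ and $g$. It meets every violation at $f$, and every other member at $g$. Hence it contains some $f'\in K$. Each $f'(x)$ lies between $g(x)$ and $f(x)$, so $E_p(f')<E_p(f)$ unless $f'=f$. As $K\subseteq K_g$, we must have $f=f'\in K$. Thus the two problems have the same minimum and the same minimizers. This proves (c) and the last assertion.

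Assume (c), and let $h\in\mathbb R^S$ satisfy $\Sigma_S$. Choose $z\in\mathbb R^{X\setminus S}$ such that $c|_{X\setminus S}\cdot z\ne0$ for every member outside $\Sigma_S$. This only requires avoiding finitely many hyperplanes.

For large $M$, the violations of $g=(h,Mz)$ are exactly the members with $c|_{X\setminus S}\cdot z>0$, and $(h,-Mz)$ satisfies all of them. Fix such an $M$. Use weight 1 on $S$ and weight $\delta$ elsewhere. The minimum of $E_2$ over $K_g$ is then at most $4\delta M^2\|z\|_2^2$. By (c), some $f\in K$ has

$$\|f|_S-h\|_2^2\le4\delta M^2\|z\|_2^2 .$$

Let $\delta\to0$. The polyhedron $K|_S$ is closed, so it contains $h$. This proves (a). □

Say that the regression *decomposes* over a partition $C_1,\dots,C_k$ of $X$ if the regressions of $g$ on $K$ are exactly the functions obtained by joining regressions of $g|_{C_i}$ on $K|_{C_i}$. Call a violation *minimal* if $g|_T\in K|_T$ for every proper subset $T$ of its support.

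**Corollary 1.** *Let $\Sigma$ be hereditary. The regression decomposes over the components of the violation hypergraph, and over every coarser partition. If all violations are minimal, no other partition has this property for all weights.*

Proof: Suppose that each violation is supported in one part $C_i$. Then $K_g$ is a product over the parts, and $E_p$ is a sum over them. Apply Theorem 1 to $\Sigma$ and to each $\Sigma_{C_i}$.

Conversely, suppose that a partition splits the support $S$ of a minimal violation. Use weight 1 on $S$ and weight $\delta$ elsewhere. The data on each $S\cap C_i$ can be fitted exactly, so each part has optimum $O(\delta)$. The optimum on $X$ stays bounded away from zero because of the violation. Hence the decomposition fails for small $\delta$. □

For a partial order, the first statement is the theorem of [9]. We can also say exactly when violating *pairs* are enough. Join distinct points $x,y$ in the *pair graph* if $g|_{\{x,y\}}\notin K|_{\{x,y\}}$.

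**Corollary 2.** *Let $n\ge2$. The regression on a nonempty polyhedron $K$ decomposes over the components of the pair graph, for all $g$ and $w$, if and only if $K$ can be defined by inequalities in at most two variables each.*

Proof: Fourier–Motzkin elimination preserves this form of inequality, so such a $K$ has a hereditary system of the same form. Each violation with two variables gives an edge of the pair graph, and Corollary 1 applies.

Conversely, assume the decomposition, and let the pair graph of $g$ have no edges. Then $g(x)\in K|_{\{x\}}$ for every $x$, so $g$ is its own regression and belongs to $K$. Hence $K$ is defined by the conditions $f|_{\{x,y\}}\in K|_{\{x,y\}}$. □

## 4 Computation

Put $s(x)=w(x)^{1/p}$. For a nonnegative vector $u=(u^-,u^+)\in\mathbb R^{2n}$, define the box

$$B(u)=\{f:\ -u^-(x)\le s(x)\,(f(x)-g(x))\le u^+(x)\ \text{ for all }x\}.$$

Call $u$ *feasible* if $B(u)$ contains a point of $K$. Every $f\in B(u)$ has $E_p(f)\le\|u\|_p^p$. Equality holds when $u^+$ and $u^-$ are the positive and negative parts of $s(f-g)$. Therefore

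$$\mathrm{OPT}=\min\{\|u\|_p^p:\ u\text{ feasible}\}.\tag{2}$$

The box $B(u)$ meets $c\cdot f\le\beta$ exactly when

$$r\cdot u\ge v,\qquad\text{where } r=(c^+/s,\ c^-/s)\ge0,\quad v=c\cdot g-\beta .\tag{3}$$

Here $c^+$ and $c^-$ are the positive and negative parts of $c$. We call $r$ the *row* of the inequality. For a hereditary system, Theorem 1 says that $u$ is feasible exactly when (3) holds for every violation. So (2) is a covering problem: increasing $u$ to repair one constraint cannot break another.

A *cut* for a box is an inequality that holds throughout $K$ and is not met by the box. Every box disjoint from $K$ has a cut. For $B(u)$ and a hereditary system, a violation can serve as the cut.

Let $\tau$ be the least $t\ge0$ for which $(t,\dots,t)$ is feasible. If $\tau=0$, then $g\in K$ and there is nothing to do. Otherwise we use Algorithm 1.

**Algorithm 1** ShrinkAndRepair($\tau,p,\eta$), for $p>1$ and $0<\eta\le1$

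1. Set $u\leftarrow(\tau,\dots,\tau)$ and $u^{(0)}\leftarrow u$.
2. Let $T$ be the least integer with $(1+\eta)^{(p-1)T}\ge2n/\eta$.
3. For $t=1,\dots,T$, perform the following *round*.
   - *Shrink:* set $u\leftarrow u/(1+\eta)$.
   - *Repair:* while $u$ is infeasible, take a cut for $B(u)$, with row $r$, and set
   $$u_i\leftarrow\big(u_i^{p-1}+\alpha r_i\big)^{1/(p-1)}\quad\text{for all }i.$$
   Here $\alpha$ is the largest number for which no coordinate grows by a factor exceeding $1+\eta$.
   - Set $u^{(t)}\leftarrow u$.
4. Return the $u^{(t)}$ of smallest $p$-norm.

For least squares, a repair step is simply $u\leftarrow u+\alpha r$.

**Lemma 2.** *Let $s$ be any positive function, let $q=p/(p-1)$, and let $M$ be the least $p$-norm of a feasible vector. For any choice of cuts, Algorithm 1 makes at most*

$$2n\big(T+\log_{1+\eta}(8qn^2)\big)$$

*repair steps, and returns a feasible vector of $p$-norm at most $(1+\eta)^4M$.*

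Proof: Let $u^*$ be feasible with $\|u^*\|_p=M$. Increasing a vector preserves feasibility, so $\tau\le\|u^*\|_\infty$. Hence

$$\tau\le M\le2n\tau .$$

Write $z_i=u_i^{p-1}$ and define

$$\Phi(u)=\frac{\|u\|_p^p}{q}=\frac1q\sum_i z_i^q,\qquad \Psi(u)=\Phi(u)-(1+\eta)\,z\cdot u^* .$$

Young's inequality and the choice of $u^{(0)}$ give

$$\Psi(u)\ge-\frac{(1+\eta)^pM^p}{p},\qquad \Psi(u^{(0)})\le\frac{2nM^p}{q}.\tag{4}$$

*A repair step.* A cut satisfies $r\cdot u<v\le r\cdot u^*$. In particular $r\ne0$. All coordinates of $u$ are positive, so $\alpha$ is positive and finite. Let $u'\le(1+\eta)u$ be the new vector. As a function of $z$, $\Phi$ is convex with gradient $u$. Thus

$$\Phi(u')-\Phi(u)\le\alpha\, r\cdot u'\le(1+\eta)\,\alpha\, r\cdot u\le(1+\eta)\,\alpha\, r\cdot u^* .$$

Since $z$ increases by $\alpha r$, this says that $\Psi$ does not increase.

*A shrink step.* Put $\theta=1/(1+\eta)$ and $\kappa=\theta^{p-1}$. By homogeneity,

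$$\Psi(\theta u)=\kappa\Psi(u)-\kappa(1-\theta)\Phi(u).\tag{5}$$

*Number of steps.* It follows that $\Psi\le2nM^p/q$ at all times. By Hölder's inequality,

$$\Psi(u)\ge\|u\|_p^p/q-2M\|u\|_p^{p-1}.$$

So either $\|u\|_p\le4qM$, or $\Psi(u)\ge\|u\|_p^p/(2q)$ and then $\|u\|_p^p\le4nM^p$. In both cases every coordinate is at most $4qnM\le8qn^2\tau$.

Each coordinate starts at $\tau$. It decreases only in the $T$ shrink steps, each time by the factor $1+\eta$. It can therefore be multiplied by $1+\eta$ at most $T+\log_{1+\eta}(8qn^2)$ times. Every repair step multiplies one of the $2n$ coordinates by exactly this factor. This proves the bound on the number of steps, and termination.

*Accuracy.* Let $L=\min_t\|u^{(t)}\|_p^p$. By (5),

$$\Psi(u^{(t+1)})\le\kappa\Psi(u^{(t)})-\kappa(1-\theta)L/q .$$

We have $1-\kappa\le\ln(1/\kappa)\le(p-1)\eta$ and $1-\theta=\eta\theta$. Hence $\kappa(1-\theta)/(q(1-\kappa))\ge\theta^p/p$, and summing the geometric series gives

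$$\Psi(u^{(T)})\le\kappa^T\Psi(u^{(0)})-(1-\kappa^T)\,\theta^pL/p .$$

Now use (4) and $\kappa^T\le\eta/(2n)$:

$$(1-\kappa^T)\,\theta^pL\le\big((1+\eta)^p+(p-1)\eta\big)M^p\le(1+2\eta)^pM^p .$$

Finally, $1-\kappa^T\ge1-\eta/2\ge\theta\ge\theta^p$. So $L^{1/p}\le(1+\eta)^2(1+2\eta)M\le(1+\eta)^4M$. □

For $0<\varepsilon\le1$, put

$$R=\begin{cases}\varepsilon^{-1}\log(2n/\varepsilon)&\text{if }p>1,\\ \varepsilon^{-2}\log^2(2n/\varepsilon)&\text{if }p=1.\end{cases}$$

**Theorem 2.** *Suppose that $\tau$ is given, together with a procedure that finds a cut for $B(u)$ or reports that $u$ is feasible. Then $O(R)$ rounds and $O(nR)$ repair steps produce a box that intersects $K$ and on which $E_p\le(1+\varepsilon)\,\mathrm{OPT}$. The implied constants depend only on $p$.*

Proof: Take $\eta=\varepsilon/(10p)$. For $p>1$, apply Lemma 2 and (2), noting that $(1+\eta)^{4p}\le e^{\varepsilon/2}\le1+\varepsilon$.

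For $p=1$, keep $s=w$ but run the algorithm with exponent $p'=1+\eta/\ln(2n)$. On $\mathbb R^{2n}$ we have $\|u\|_{p'}\le\|u\|_1\le e^\eta\|u\|_{p'}$. The approximation factor is therefore at most $e^{5\eta}\le1+\varepsilon$. In both cases Lemma 2 gives the stated counts. □

## 5 The convex regression

Let $X\subset\mathbb R^d$. We allow an additional restriction on slopes. Let $G\subseteq\mathbb R^d$ be a nonempty polyhedron given by $O(n)$ inequalities, and call an affine function *admissible* if its gradient lies in $G$.

Let $K$ consist of the restrictions to $X$ of finite maxima of admissible functions. Equivalently, $f\in K$ if (1) has a solution with all $\xi_x\in G$, so $K$ is a polyhedron. The choice $G=\mathbb R^d$ gives convex regression, the nonnegative orthant gives monotone convex regression, and a cube bounds the slopes.

The *envelope* of $h:X\to\mathbb R$ is

$$\hat h(x)=\max\{\ell(x):\ \ell\text{ admissible},\ \ell\le h\text{ on }X\}\qquad(x\in X).\tag{6}$$

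This is a feasible and bounded linear program in $d+1$ variables. Clearly $\hat h\le h$, and $\hat h$ is nondecreasing in $h$. On $X$, the function $\hat h$ is the maximum of $n$ optimal affine functions, one for each point, so $\hat h\in K$. Also $\hat f=f$ for $f\in K$.

A *simplex inequality* has the form

$$f(x)\le\sum_{y\in Y}\lambda_yf(y),$$

where $Y\subseteq X\setminus\{x\}$ is affinely independent and $x=\sum_y\lambda_y\,y$ is a convex combination with positive coefficients.

**Corollary 3.** *For $G=\mathbb R^d$, the regression decomposes over the components of the hypergraph of violated simplex inequalities. This is the finest partition over which it decomposes for all weights.*

Proof: Convex functions satisfy the simplex inequalities. Conversely, let $h$ satisfy those supported in a nonempty set $S$, and form its envelope using only the points of $S$. By duality, $\hat h(x)$ is the minimum of $\sum_y\lambda_yh(y)$ over convex combinations of $S$ that equal $x$. A basic optimal solution has affinely independent support. This support is either $\{x\}$ or the set $Y$ of a simplex inequality, so $\hat h(x)=h(x)$.

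The maximum of the optimal affine functions now extends $h$ to a convex function on $\mathbb R^d$. Thus the simplex inequalities form a hereditary system for $K$.

Every proper subset of $Y\cup\{x\}$ is affinely independent, so any data on it have an affine extension. Hence all violations are minimal, and Corollary 1 applies. □

There may be on the order of $n^{d+2}$ violations, but we need not list them. From here on $G$ is again arbitrary.

**Lemma 3.** *Let $B=\{f:a\le f\le b\}$ be a box. If $a\le\hat b$, then $\hat b\in B\cap K$. If $a(x)>\hat b(x)$, then a basic optimal dual solution of (6), for $h=b$, gives a cut for $B$ with at most $d+2$ points in its support.*

Proof: The first statement follows from $\hat b\le b$ and $\hat b\in K$.

For the second, the dual solution assigns multipliers $\lambda\ge0$ to the points of $X$, at most $d+1$ of them nonzero. The constraints of $G$ contribute a constant $\beta$ to the dual objective. Dual feasibility does not depend on $h$, so

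$$\hat h(x)\le\lambda\cdot h+\beta\quad\text{for every }h,$$

with equality for $h=b$. Taking $h=f\in K$ shows that $f(x)-\lambda\cdot f\le\beta$ throughout $K$. For $f\in B$, on the other hand, $f(x)-\lambda\cdot f\ge a(x)-\lambda\cdot b>\beta$. □

We use two known data structures. Each maintains $O(n)$ halfspaces in $\mathbb R^D$, for fixed $D$, under insertions and deletions. A query optimizes a linear function over their intersection, and returns an optimal solution with its basis. Degeneracies are resolved by the usual symbolic perturbation.

- For $D\le3$, updates and queries take $\log^{O(1)}n$ expected amortized time [5].
- For $D\ge4$, let $k=\lfloor D/2\rfloor$, $n\le m\le n^k$ and $\delta>0$. After $O(m^{1+\delta})$ preprocessing, updates take $O(m^{1+\delta}/n)$ amortized time and queries take $(n/m^{1/k})\log^{O(1)}n$ time [1, 17]; see also [3].

We can now state the main algorithmic result.

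**Theorem 3.** *Fix $1\le p<\infty$. For arbitrary $X,G,g,w$ as above and $0<\varepsilon\le1$, one can compute a maximum $f$ of $n$ admissible affine functions with $E_p(f)\le(1+\varepsilon)\,\mathrm{OPT}$:*

1. *for any $d$, with $O(nR)$ linear programs that have at most $d+2$ variables and $O(n)$ constraints, and $O(dnR)$ further operations;*
2. *for $d\le2$, in expected time $nR\log^{O(1)}n$;*
3. *for fixed $d\ge3$ and $\delta>0$, in expected time $O\big(n^{2-2/(\lceil d/2\rceil+1)+\delta}R\big)$.*

Proof: We first compute $\tau$. By Lemma 3, $\tau=\max_x\tau_x$, where $\tau_x$ is the least $t\ge0$ for which some admissible $\ell$ satisfies

$$\ell(x)\ge g(x)-t/s(x),\qquad \ell\le g+t/s\ \text{ on }X.$$

Each $\tau_x$ is the value of a linear program in $d+2$ variables. If $\tau=0$, we return $\hat g$.

Otherwise run Algorithm 1 as in Theorem 2, writing $a$ and $b$ for the ends of the current box. In each round, visit the points $x$ once each, in any order. While $a(x)>\hat b(x)$, make a repair step with the cut of Lemma 3.

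Repairs only lower $a$ and raise $b$, and hence cannot lower $\hat b$. So $a(x)\le\hat b(x)$ remains true at every point already visited. After one sweep, $u$ is feasible.

A round thus needs one evaluation of (6) for each point and one for each repair step. A repair step changes at most $d+2$ coordinates. Finally, $n$ evaluations give the affine pieces of $f=\hat b$ for the returned box. This function lies in the box, so Theorem 2 proves statement 1.

For fixed $d$, keep the constraints of (6) in one of the data structures above, with $D=d+1$. A shrink step costs $O(n)$ updates and a repair step costs $O(1)$. There are $O(nR)$ updates and queries in total.

To compute $\tau$ within this budget we use a random order, as in [4]. Start with $t=0$, and keep the structure for $h=g+t/s$. At each point $x$, one query decides whether $\tau_x\le t$. If not, compute $\tau_x$ in $O(n)$ time [19], set $t=\tau_x$, and make $O(n)$ updates. The $j$th point triggers this with probability at most $1/j$. The expected cost is that of $O(n\log n)$ updates and queries.

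Statement 2 follows. For statement 3 we have $k=\lceil d/2\rceil$, and we take $m=n^{2k/(k+1)}$. After rescaling $\delta$, each update or query costs $O(n^{1-2/(k+1)+\delta})$. □

For $d=3$ and $d=4$ the exponent of $n$ is $4/3+\delta$. In general the exponents are those of the known algorithms for finding the extreme points among $n$ points in $\mathbb R^{d+1}$ [3, 17].

The dependence on $\varepsilon$ is mild enough to reach statistical accuracy. The minimax rate of squared error for bounded convex functions on a polytope is $n^{-4/(d+4)}$; see [16].

**Corollary 4.** *Fix $d$, let $p=2$ and $w=1$, and suppose that $g=f_0+e$, where $f_0\in K$ and $\mathbb E\,e(x)^2\le\sigma^2$ for all $x$. There is a constant $c_d>0$ such that a function $f\in K$ with*

$$\mathbb E\ \frac1n\sum_{x\in X}\big(f(x)-g^*(x)\big)^2\le\sigma^2n^{-4/(d+4)}$$

*can be computed in expected time $O(n^{2-c_d})$. For $d=2$ the time is $n^{5/3}\log^{O(1)}n$.*

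Proof: Take $\varepsilon=n^{-4/(d+4)}$. Since $g^*$ is the projection of $g$ onto the convex set $K$,

$$\|f-g^*\|_2^2\le E_2(f)-E_2(g^*)\le\varepsilon\,\mathrm{OPT}\le\varepsilon\|e\|_2^2 .$$

The time bound follows from $2/(\lceil d/2\rceil+1)\ge4/(d+3)>4/(d+4)$. □

When the dimension is part of the input, a quadratic dependence on $n$ is probably unavoidable.

**Proposition 1.** *Assume the strong exponential time hypothesis, and let $\delta>0$. No deterministic algorithm approximates convex regression on integer inputs within any finite factor in $n^{2-\delta}d^{O(1)}$ time on a word RAM.*

Proof: Such an algorithm decides whether $g\in K$, because it must return $g$ exactly in that case. Under the hypothesis, one cannot decide in this time whether two sets $Y,Z\subseteq\{0,1\}^d$ of size at most $n$ contain $y\in Y$ and $z\in Z$ with $y\le z$. This is the orthogonal vectors problem [24], with one set complemented.

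Append $d+1$ coordinates. Set them all to one in $Z$. In $Y$, choose them so that the last is zero and all vectors have equally many ones. This preserves the answer and makes $Y$ and $Z$ disjoint. Let $D=2d+1$, and add the points $q_i=\mathbf 1-(D+1)e_i$ for $1\le i\le D$, where $e_i$ is the $i$th unit vector. Put $g=1$ on $Y$ and $g=0$ at all other points.

Suppose $y\le z$. Let $I=\{i:y_i=0\}$ and $j=\sum_{i\in I}z_i$, and put

$$\gamma=\frac{j}{D+1-|I|+j},\qquad \gamma_i=\frac{(1-\gamma)z_i+\gamma}{D+1}\quad(i\in I).$$

Then $0\le\gamma<1$, $\sum_i\gamma_i=\gamma$, and $y=(1-\gamma)z+\sum_{i\in I}\gamma_iq_i$. Hence $g\notin K$.

Conversely, a violated simplex inequality expresses some $y\in Y$ as a convex combination of other points. All coordinates are at most one, so every point used has a one wherever $y$ does. This excludes the other points of $Y$. The $q_i$ alone do not suffice, since each has coordinate sum $-1$. So some $z\in Z$ is used, and $y\le z$. □

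## 6 Example

Consider least squares convex regression on $X=\{1,\dots,7\}$ with unit weights. Table 1 gives the data and the solution.

**Table 1.** A convex regression with two components.

| $x$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $g(x)$ | 0 | 5 | 0 | −5 | 20 | 57 | 88 |
| $g^*(x)$ | 3 | 1 | −1 | −3 | 21 | 55 | 89 |

The violated simplex inequalities have supports $\{1,2,3\}$, $\{1,2,4\}$, $\{1,3,4\}$ and $\{5,6,7\}$. The components are therefore $\{1,2,3,4\}$ and $\{5,6,7\}$. On each of them the regression is the least squares line. Joining the two gives successive slopes $-2,-2,-2,24,34,34$, so the result is convex, as Corollary 3 guarantees.

The inequalities on consecutive triples define the same set $K$, but they are not hereditary. Among them only $\{1,2,3\}$ and $\{5,6,7\}$ are violated. Enforcing just these two gives the values $\tfrac53,\tfrac53,\tfrac53,-5$ on the first four points, which are not convex.

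## 7 Conclusion

The decomposition of the isotonic regression comes from closure under elimination of variables, which for order constraints is transitivity. For finite linear systems, this closure is necessary and sufficient for the violated constraints to determine the fit for all data and weights. It also makes regression a covering problem on the violations. In fixed dimension, convex regression can then be approximated at about the cost of maintaining a convex hull.

The decompositions are exact, but the algorithm is approximate and its cost is polynomial in $1/\varepsilon$. Interior point methods therefore remain preferable at very high accuracy. For other shape constraints a hereditary system may be exponentially large, and Theorem 2 is useful only if cuts can be found quickly. We leave open whether bivariate convex regression can be solved exactly in subquadratic time.

## References

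1. P.K. Agarwal and J. Matoušek. Dynamic half-space range reporting and its applications. *Algorithmica*, 13:325–345, 1995.
2. Y. Azar et al. Online algorithms for covering and packing problems with convex objectives. In *Proceedings of FOCS*, 2016.
3. T.M. Chan. Output-sensitive results on convex hulls, extreme points, and related problems. *Discrete & Computational Geometry*, 16:369–387, 1996.
4. T.M. Chan. Geometric applications of a randomized optimization technique. *Discrete & Computational Geometry*, 22:547–567, 1999.
5. T.M. Chan. A dynamic data structure for 3-D convex hulls and 2-D nearest neighbor queries. *Journal of the ACM*, 57(3), 2010.
6. W. Chen and R. Mazumder. Subgradient regularized multivariate convex regression at scale. *SIAM Journal on Optimization*, 34, 2024.
7. M. Cule, R. Samworth, and M. Stewart. Maximum likelihood estimation of a multi-dimensional log-concave density. *Journal of the Royal Statistical Society B*, 72:545–607, 2010.
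8. C. Fan, A.C. Gilbert, B. Raichel, R. Sonthalia, and G. Van Buskirk. Generalized metric repair on graphs. In *Proceedings of SWAT*, 2020.
9. A. Feelders. A decomposition of the isotonic regression. Technical Report UU-CS-2010-009, Utrecht University, 2010.
10. E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky. Monotonicity testing over general poset domains. In *Proceedings of STOC*, 2002.
11. L.K. Fleischer. Approximating fractional multicommodity flow independent of the number of commodities. *SIAM Journal on Discrete Mathematics*, 13:505–520, 2000.
12. N. Garg and J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM Journal on Computing*, 37:630–652, 2007.
13. B. Halpern. Fixed points of nonexpanding maps. *Bulletin of the American Mathematical Society*, 73:957–961, 1967.
14. C. Hildreth. Point estimates of ordinates of concave functions. *Journal of the American Statistical Association*, 49:598–619, 1954.
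15. T. Kuosmanen. Representation theorem for convex nonparametric least squares. *Econometrics Journal*, 11:308–325, 2008.
16. G. Kur, F. Gao, A. Guntuboyina, and B. Sen. Convex regression in multidimensions: suboptimality of least squares estimators. *Annals of Statistics*, 52, 2024.
17. J. Matoušek. Linear optimization queries. *Journal of Algorithms*, 14:432–448, 1993.
18. R. Mazumder, A. Choudhury, G. Iyengar, and B. Sen. A computational framework for multivariate convex regression and its variants. *Journal of the American Statistical Association*, 114:318–331, 2019.
19. N. Megiddo. Linear programming in linear time when the dimension is fixed. *Journal of the ACM*, 31:114–127, 1984.
20. R.T. Rockafellar. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*, pages 104–127. University of North Carolina Press, 1969.
21. E. Seijo and B. Sen. Nonparametric least squares estimation of a multivariate convex regression function. *Annals of Statistics*, 39:1633–1657, 2011.
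22. A. Siahkamari, D.A.E. Acar, C. Liao, K. Geyer, V. Saligrama, and B. Kulis. Faster algorithms for learning convex functions. In *Proceedings of ICML*, 2022.
23. Q.F. Stout. $L_p$ isotonic regression algorithms using an $L_0$ approach. arXiv:2107.00251, 2021.
24. R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348:357–365, 2005.
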